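\documentclass[11pt]{article}
\title{Satisfiable linear CNF-formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{obse}[theo]{Observation}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\maketitle

\begin{abstract}
A CNF formula is \emph{linear} if any two of its clauses have at most one variable in common. We show that, for sufficiently large $k$, a linear $k$-CNF is satisfiable whenever every literal occurs in at most $2^{k-1}(\ln k-20\ln\ln k)$ clauses, and that linear $k$-uniform hypergraphs with this degree bound are 2-colorable. This exceeds the Local Lemma bound, which is tight for general formulas, by a factor of order $k\ln k$. Asymptotically it is the average literal degree at which the solution space of a random $k$-CNF shatters.
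\end{abstract}

\section{A better bound for linear formulas}

\begin{theo}\label{theo:main}
Let $k$ be sufficiently large and let $d(k)=2^{k-1}(\ln k-20\ln\ln k)$.
\begin{itemize}
\item[(a)] A linear $k$-CNF in which every literal occurs in at most $d(k)$ clauses is satisfiable.
\item[(b)] A linear $k$-uniform hypergraph of maximum degree at most $d(k)$ is 2-colorable.
\end{itemize}
\end{theo}

\begin{coro}\label{coro:size}
As $k\to\infty$, an unsatisfiable linear $k$-CNF has at least $(\frac1{32}-o(1))\,4^k\ln^2k$ clauses. The same bound holds for the number of edges of a linear $k$-uniform hypergraph that is not 2-colorable.
\end{coro}

Here each clause of a $k$-CNF has exactly $k$ distinct variables, and a hypergraph is linear if any two edges share at most one vertex.

Kratochv\'{\i}l, Savick\'y and Tuza \cite{KST} deduced from the Local Lemma that $\frac{2^k}{ek}$ occurrences per variable guarantee satisfiability. Gebauer's binary trees \cite{G} show that this order of magnitude is correct, and Gebauer, Szab\'o and Tardos \cite{GST} found the threshold to be $(\frac2e+o(1))\frac{2^k}{k}$. The clauses of these constructions overlap heavily. By Theorem \ref{theo:main}, excluding such overlaps raises the threshold by a factor $\Omega(k\ln k)$.

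Colorings of linear hypergraphs were first studied by Erd\H{o}s and Lov\'asz \cite{EL}. After work of Z.~Szab\'o \cite{Sz} and of Kostochka and Kumbhat \cite{KK}, the best earlier bounds we know of are those of Kozik and Shabanov \cite{KS}: without a 2-coloring, the maximum degree is $\Omega(2^k)$ and the number of edges is $\Omega(4^k)$. Scheder \cite{Sch} proved that unsatisfiable linear formulas have $\Omega(4^k/k^2)$ clauses. For \emph{random} formulas, $(1+o(1))2^{k-1}\ln k$ is the average literal degree at which the solution space shatters \cite{AC}, and it is reached by Coja-Oghlan's algorithm \cite{C}. Theorem \ref{theo:main} reaches it for every linear formula. We do not determine the threshold: the non-2-colorable linear hypergraphs of Kostochka and R\"odl \cite{KR} have degree $O(k2^k)$, which leaves a gap of order $k/\ln k$.

The proof removes all short cycles by a random restriction, in the spirit of \cite{DLR}. It then flips variables on which no clause relies, as in \cite{C}, with equalizing probabilities as in \cite{MR}. A final repair of depth two makes the failure probability small enough for the Local Lemma.

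\medskip
\noindent\emph{Proof of Theorem \ref{theo:main}:}
Throughout we put
\[
L=\ln k,\qquad x=L-20\ln L,\qquad w=\lceil k/L^9\rceil ,
\]
so that $we^{-x}\ge L^{11}$. Asymptotic notation refers to $k\to\infty$ and is uniform in the formula. For a variable $v$ we write $v\in C$ if $v$ occurs in the clause $C$, and $C-v$ for the set of the other variables of $C$. A \emph{cycle} of length $j\ge2$ consists of distinct clauses $C_1,\dots,C_j$ and distinct variables $v_1,\dots,v_j$ such that $v_i$ occurs in $C_i$ and $C_{i+1}$, with indices modulo $j$.

We consider formulas $\cG$ whose variables are divided into \emph{mobile} and \emph{reserve} variables. Let $\kappa(C)=k^{10}$ if $C$ has fewer than $w/2$ mobile variables, and $\kappa(C)=1$ otherwise. We call $\cG$ \emph{sparse} if
\begin{itemize}
\item[(S1)] every clause has at most $100w$ variables, at least $w$ of them reserve,
\item[(S2)] there is no cycle of length at most $L^8$, \enspace and
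\item[(S3)] $\sum_{C\ni\ell}\kappa(C)\,2^{1-|C|}\le x+1$ for every literal $\ell$.
\end{itemize}
Most of the work goes into the next statement.

\begin{lemm}\label{lemm:core}
For sufficiently large $k$, every sparse formula is satisfiable.
\end{lemm}

We begin by deducing Theorem \ref{theo:main} from Lemma \ref{lemm:core}. We use the following form of the Local Lemma, a simple relative of the one of Harris and Srinivasan \cite{HS}.

\begin{lemm}\label{lemm:LLL}
Consider finitely many independent random variables and finitely many events. Each event is determined by a nonempty set of the variables, its \emph{scope}. Suppose that the indicator of each event $E$ is at most a finite sum of nonnegative functions, each depending on at most $s$ variables, and let $p_E$ be the expectation of this sum. If for every variable the events whose scope contains it satisfy $\sum p_E\le\frac1{8s}$, then with positive probability no event occurs.
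\end{lemm}
\emph{Proof:} For a family $S$ of events let $\overline S$ be the event that none of them occurs. It suffices to show that $\Pr[E\mid\overline S]\le2p_E$ for $E\notin S$, since $2p_E<1$. We use induction on $|S|$. Let $f$ be one of the functions for $E$. Let $S_1$ consist of the events of $S$ whose scope contains a variable of $f$, and let $S_2=S\setminus S_1$. Induction and the union bound give $\Pr[\overline{S_1}\mid\overline{S_2}]\ge\frac34$. As $f$ is independent of $\overline{S_2}$, we get $\Ex[f\mid\overline S]\le\frac43\Ex f$. Now sum over $f$. $\Box$

\medskip
In case (a) let $\cF$ be the given formula. In case (b) let $\cF$ contain, for every edge, the all-positive and the all-negative clause on that edge; we call these two clauses \emph{complementary}. In both cases we must satisfy $\cF$. Every literal lies in at most $d=x2^{k-1}$ clauses, and two clauses that are not complementary share at most one variable.

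Independently, declare each variable reserve with probability $10w/k$ and mobile with probability $w/k$, and otherwise fix it to a uniformly random value. A clause \emph{survives} if no fixed variable satisfies it. Let $\cG$ consist of the surviving clauses with their fixed variables removed. It suffices to show that $\cG$ is sparse for some outcome. We apply Lemma \ref{lemm:LLL} with $s=k^3$ to three kinds of events. For the first two kinds, the bounding sum is the indicator itself.

\emph{Clauses of the wrong size.} Let $i$ and $j$ be the numbers of reserve and mobile variables in a clause. Given these numbers, the clause survives with probability $2^{i+j-k}$. Hence the event that it survives with $i<w$ or $i+j>100w$ has probability at most
\[
2^{-k}\,\Ex\big[8^w4^{-i}2^j+2^{-100w}4^{i+j}\big]
\le2^{-k}\big(8^we^{-6.5w}+2^{-100w}e^{33w}\big)\le2^{-k}e^{-w}.
\]
These events contribute at most $xe^{-w}$ at any variable.

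\emph{Short cycles.} Take a sequence of $j\le L^8$ clauses of $\cF$, no two complementary, that forms a cycle. Then $j\ge3$. Each of the clauses has at least $k-j$ variables lying in none of the others. So the event that all of them survive has probability at most
\[
\Big(\frac{1+11w/k}2\Big)^{j(k-j)}\le2^{-jk+j^2}e^{11wj}=2^{-jk+o(k)}.
\]
There are at most $2d\cdot(2dk)^{j-2}\cdot2k^2=2^{(j-1)k+o(k)}$ such sequences whose first clause contains a given variable. Indeed, the last clause is determined, up to complementation, by one variable from each of its two neighbours. These events therefore contribute $2^{-k+o(k)}$ at any variable.

\emph{Overloaded literals.} Fix a literal $\ell$. For a clause $C\ni\ell$ consider its other $k-1$ variables, and let $n_C$ of them be unfixed. Put $Z_C=0$ if $n_C<w-1$ or if one of them is fixed so as to satisfy $C$. Otherwise put $Z_C=2^{-n_C}$, multiplied by $k^{10}$ if fewer than $w/2$ of them are mobile. The $Z_C$ are independent and are at most $z=k^{10}2^{1-w}$. The Chernoff bound gives $\Ex Z_C\le2^{1-k}(1+k^{10}e^{-w/9})$, so $\sum_C\Ex Z_C\le x+\frac13$.

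Our event is $\sum_CZ_C>x+1$. As in \cite{SSS}, let $Q$ be the sum of $Z_{C_1}\cdots Z_{C_t}$ over all sequences of $t=k^2$ distinct clauses containing $\ell$. On the event, $Q\ge(x+1-tz)^t\ge(x+\frac23)^t$. So its indicator is at most $Q/(x+\frac23)^t$. Each term of this sum depends on at most $k^3$ variables, and its expectation is at most
\[
\Big(\frac{x+1/3}{x+2/3}\Big)^t\le e^{-k^2/(3L)}.
\]
A variable lies in the scope of at most $2dk$ of these events.

The total contribution at any variable is $o(k^{-3})$, so some outcome avoids all the events. For this outcome (S1) holds. In particular every surviving clause has a fixed variable, so two complementary clauses cannot both survive, and (S2) follows. Finally, $\kappa(C)2^{1-|C|}\le Z_C$ for every clause $C\ni\ell$ of $\cG$, which gives (S3). $\Box$

\medskip
\noindent\emph{Proof of Corollary \ref{coro:size}:}
We use the trimming idea of \cite{EL}. Let $D=\lfloor d(k-1)\rfloor$ and consider a linear $k$-CNF with $m\le D^2/2$ clauses. Let $H$ consist of $D$ variables of largest degree, or of all variables if there are fewer. Delete one variable from every clause, choosing it in $H$ whenever possible.

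A variable of $H$ remains only in clauses that contained another variable of $H$. By linearity there are fewer than $D$ of these. Since $j\le1+\binom j2$ for all $j\ge0$, the original degrees in $H$ sum to at most $m+\binom D2\le D^2$. Hence every variable outside $H$ has degree at most $D$. By Theorem \ref{theo:main} the trimmed formula is satisfiable, and so is the original one. The same argument applies to hypergraphs, and $D^2/2=(\frac1{32}-o(1))4^k\ln^2k$. $\Box$

\medskip
We now turn to sparse formulas.

\medskip
\noindent\emph{Proof of Lemma \ref{lemm:core}:}
Let $\cG$ be sparse and put
\[
R=\lceil L^7\rceil,\qquad \varphi=\frac1{wL^5},\qquad \delta=\frac2{wL^{3/2}}.
\]
Under a given assignment, a variable of $C$ is \emph{true in $C$} if its literal in $C$ is true, and \emph{false in $C$} otherwise.

Each variable independently receives a \emph{label}, consisting of a uniformly random initial value and a \emph{time} in $\{1,\dots,R,\infty\}$. Reserve variables have time $\infty$. A mobile variable whose initially true literal is $\ell$ has time $t\le R$ with a probability $q(\ell,t)$ to be chosen below. In round $t=1,\dots,R$ we do the following.
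\begin{itemize}
\item A variable of time $t$ \emph{applies}, unless it is the only true variable of some clause.
\item An applicant is flipped, unless it is true in some clause all of whose true variables are applicants.
\end{itemize}
We also run this process, with the same labels, on subformulas such as $\cG-C$, which is $\cG$ without the clause $C$. The rules immediately give the following.

\begin{obse}\label{obse:delete}
\begin{itemize}
\item[(i)] A satisfied clause stays satisfied. A clause that is violated at the end is violated throughout, and deleting it does not change the process.
\item[(ii)] Let $v$ be initially true in $C$ and have time $t$. Deleting $C$ changes nothing before round $t$, and in round $t$ it changes no application except possibly that of $v$. If $v$ is a reserve variable, it changes nothing at all.
\end{itemize}
\end{obse}

Distances are taken in the graph joining two variables when they share a clause. What happens to a variable during the first $t$ rounds is determined by the labels and clauses within distance $2t$. For $u\in C$, let the \emph{territory} $T(u,C)$ be the set of variables within distance $2R+4$ of $u$ in $\cG-C$. Since $4R+10\le L^8$, condition (S2) has two consequences.
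\begin{itemize}
\item For a fixed clause $C$, the territories $T(u,C)$ with $u\in C$ are disjoint.
\item For a fixed variable $v$, the territories $T(u,C)$ with $C\ni v$ and $u\in C-v$ are disjoint and avoid $v$.
\end{itemize}
Every event below that concerns $u$ in $\cG-C$ is determined inside $T(u,C)$. Such an event is unaffected by deleting further clauses through a variable of $C-u$. Events belonging to disjoint territories are independent.

We will repeatedly use one estimate. Let $\ell$ be a literal of $v$ and let $0\le a(u,C)\le\frac12+2\delta$. Since $(1+4\delta)^{100w}=1+o(1/L)$, conditions (S1) and (S3) give
\begin{equation}\label{eq:load}
\sum_{C\ni\ell}\ \prod_{u\in C-v}a(u,C)\le x+1+o(1),\qquad
\prod_{C\ni\ell}\Big(1-\prod_{u\in C-v}a(u,C)\Big)\ge e^{-x-2}.
\end{equation}
The second inequality follows from the first because every summand is at most $2^{2-w}$.

The first step is to choose the times so that flips in the two directions are almost equally likely.

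\begin{lemm}\label{lemm:first}
The numbers $q(\ell,t)$ can be chosen so that the following holds for every clause $C$, every mobile $u\in C$ and every $t\le R$. Given either initial value of $u$, the probability that $u$ is flipped in round $t$ of the process on $\cG-C$ is $(1\pm L^{-7/2})\varphi$.
\end{lemm}
\emph{Proof:} Let $b(u,C,t)$ be the probability that $u$ is false in $C$ after round $t$ of the process on $\cG-C$. It equals $\frac12$ if $t=0$ or if $u$ is a reserve variable. Each variable is flipped at most once. So the assertion for rounds $1,\dots,t$ implies
\begin{equation}\label{eq:bias}
|b(u,C,t)-\tfrac12|\le R\varphi L^{-7/2}\le\delta .
\end{equation}

We proceed by induction on $t$, noting that the rounds before $t$ depend only on the numbers $q(\cdot,t')$ with $t'<t$. For a literal $\ell$ of a mobile variable $v$ define
\[
\pi(v,C)=\prod_{u\in C-v}b(u,C,t-1),\qquad
q(\ell,t)=\varphi\Big/\prod_{C\ni\ell}\big(1-\pi(v,C)\big).
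\]
By \eqref{eq:load} we have $Rq(\ell,t)\le R\varphi e^{x+2}=O(L^{-9})$, so these choices define a probability distribution.

Let $v\in C_0$ and consider the process on $\cG-C_0$. Condition on $v$ having time $t$ and initially true literal $\ell$. Let $\mathcal C$ be the set of clauses other than $C_0$ that contain $\ell$. By Observation \ref{obse:delete}(ii), deleting $\mathcal C$ changes neither the values after round $t-1$ nor the applications of the other variables in round $t$. In these respects each $u\in C-v$ with $C\in\mathcal C$ therefore behaves as in $\cG-C$, and all these variables behave independently. Thus $v$ applies with probability $\prod_{C\in\mathcal C}(1-\pi(v,C))$. Conditioned only on its initial value, $v$ applies in round $t$ with a probability between $\varphi$ and $\varphi/(1-2^{2-w})$. This holds for every mobile $v$ and every $C_0\ni v$.

Next we bound the chance that an application of $v$ is rejected. Keep the conditioning on $\ell$ and $t$. A clause $C\in\mathcal C$ rejects it only if every $u\in C-v$ is false in $C$ or applies, and not all of them are false. Each $u$ applies with probability at most $2\varphi$, so this has probability at most
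\[
\prod_{u\in C-v}\big(b(u,C,t-1)+2\varphi\big)-\pi(v,C)=O(w\varphi)\,\pi(v,C).
\]
By independence of the different clauses, conditioning on the application of $v$ divides this bound by $1-\pi(v,C)\ge\frac12$. Summing over $C$ with \eqref{eq:load}, an application is rejected with probability $O(w\varphi L)=O(L^{-4})$. This completes the induction. $\Box$

\medskip
Fix these numbers $q(\ell,t)$. The second step repairs the assignment obtained after round $R$, to which the following notions refer.
\begin{itemize}
\item $P_1$ is the set of reserve variables lying in violated clauses.
\item A clause is \emph{exposed} if all its true variables lie in $P_1$. This includes the violated clauses.
\item $P_2\supseteq P_1$ is the set of reserve variables lying in exposed clauses.
\item A reserve variable is \emph{free} if every clause in which it is true has a true variable outside $P_2$.
\item A variable of $P_1$ is \emph{good} if every exposed clause in which it is true has a false variable that is free.
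\end{itemize}

\begin{lemm}\label{lemm:second}
If every violated clause contains a good variable, then $\cG$ is satisfiable.
\end{lemm}
\emph{Proof:} Flip every variable of $P_2$ that is good or free. The violated clauses become satisfied. Let $C$ be a previously satisfied clause all of whose true variables are flipped. These variables all lie in $P_2$, so none of them is free. Hence they are all good. In particular they lie in $P_1$, so $C$ is exposed. By goodness, $C$ has a false variable that is free. That variable lies in $P_2$, so it is flipped and now satisfies $C$. $\Box$

\begin{lemm}\label{lemm:third}
With positive probability every violated clause contains a good variable.
\end{lemm}
Lemmas \ref{lemm:second} and \ref{lemm:third} together give Lemma \ref{lemm:core}. $\Box$

\medskip
\noindent\emph{Proof of Lemma \ref{lemm:third}:}
We write $P_1(\cG-C)$ and $P_2(\cG-C)$ for the sets defined by the process on $\cG-C$. We first show that these sets rarely contain a given reserve variable $u\in C$.

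Condition on the value of $u$ and let $C'\ne C$ be a clause in which $u$ is false. Suppose that $C'$ ends up violated in $\cG-C$. By Observation \ref{obse:delete}(i), every variable of $C'-u$ is then initially false in $C'$ and is never flipped in $\cG-C'$. This has probability at most $2^{1-|C'|}$. If $\kappa(C')=1$, Lemma \ref{lemm:first} gives an additional factor $(1-R\varphi/2)^{w/2}\le e^{-L^2/4}\le k^{-10}$. In both cases the probability is at most $k^{-10}\kappa(C')2^{1-|C'|}$. By (S3),
\begin{equation}\label{eq:P1}
\Pr[u\in P_1(\cG-C)]\le k^{-9}.
\end{equation}

Suppose now that $u\in P_2(\cG-C)\setminus P_1(\cG-C)$. Then $u$ lies in an exposed clause $C'\ne C$ that has a true variable $u'\in P_1(\cG-C)$. By Observation \ref{obse:delete}(ii), deleting $C'$ changes neither the process nor the violated clauses. Hence $u'\in P_1(\cG-C')$. Likewise, in $\cG-C'$ every variable of $C'$ other than $u$ and $u'$ ends up false in $C'$ or lies in $P_1(\cG-C')$. Using \eqref{eq:load} for both literals of $u$, together with \eqref{eq:bias} and \eqref{eq:P1}, we get
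\begin{equation}\label{eq:P2}
\Pr[u\in P_2(\cG-C)]\le k^{-9}+\sum_{C'\ni u}|C'|\,k^{-9}\big(\tfrac12+2\delta\big)^{|C'|-2}=O(wLk^{-9})\le\delta .
\end{equation}

For any $u\in C$, let $D(u,C)$ be the event that in $\cG-C$ the variable $u$ ends up false in $C$ or lies in $P_2(\cG-C)$. It is determined within distance $2R+2$ of $u$ in $\cG-C$. By \eqref{eq:bias} and \eqref{eq:P2},
\begin{equation}\label{eq:D}
\Pr[D(u,C)]\le\tfrac12+2\delta .
\end{equation}

\begin{obse}\label{obse:transfer}
Let a reserve variable $v$ be true in $C$, and suppose that $D(u,C)$ fails for some $u\in C-v$. Then in $\cG$ the clause $C$ is not exposed, and $u$ is a true variable of $C$ outside $P_2$.
\end{obse}
Indeed, the processes on $\cG$ and $\cG-C$ coincide and have the same set $P_1$. The variable $u$ is true in $C$ and lies outside $P_2(\cG-C)\supseteq P_1$. So $C$ is not exposed, and consequently $P_2=P_2(\cG-C)$.

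For a reserve variable $u\in C$, let $E(u,C)$ be the following event: $u$ is false in $C$, and every clause $C'$ in which $u$ is true has a variable $u'\in C'-u$ for which $D(u',C')$ fails. This event is determined within distance $2R+3$ of $u$ in $\cG-C$. It implies $D(u,C)$, and by Observation \ref{obse:transfer} it implies that $u$ is free. Independence, \eqref{eq:load} and \eqref{eq:D} give $\Pr[E(u,C)]\ge\frac12e^{-x-2}$. Therefore
\begin{equation}\label{eq:E}
\Pr[D(u,C)\setminus E(u,C)]\le\big(\tfrac12+2\delta\big)\big(1-\tfrac1{10}e^{-x}\big).
\end{equation}
For mobile $u$ let $E(u,C)$ be the empty event.

For a reserve variable $v$, let $N(v)$ be the event that $v$ is true in some clause $C$ such that $D(u,C)\setminus E(u,C)$ holds for all $u\in C-v$. We claim that a variable $v\in P_1$ is good unless $N(v)$ occurs. To see this, let $C$ be an exposed clause in which $v$ is true. By Observation \ref{obse:transfer}, $D(u,C)$ holds for all $u\in C-v$. If $N(v)$ fails, then $E(u,C)$ holds for one of them, and this $u$ is free and false in $C$.

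Every clause containing $v$ has at least $w-1$ other reserve variables. By \eqref{eq:load}, \eqref{eq:D} and \eqref{eq:E}, given either value of $v$ the probability of $N(v)$ is at most
\[
(x+2)\exp\big(-\tfrac1{10}(w-1)e^{-x}\big)\le e^{-L^{10}}.
\]

Finally, for a clause $C$ let $B(C)$ be the event that every reserve variable $v\in C$ is false in $C$ and satisfies $N(v)$. A violated clause without a good variable satisfies $B(C)$. If $v$ is false in $C$, then the clauses in which $v$ is true all differ from $C$. So the condition on $v$ is determined inside $T(v,C)$, and these conditions are independent for different $v$. By (S1),
\[
\Pr[B(C)]\le e^{-wL^{10}}.
\]

By (S1) and (S3), every variable shares a clause with $e^{O(w)}$ others. Hence each $B(C)$ depends on $e^{O(wR)}$ labels, and each label lies in the scope of $e^{O(wR)}$ of these events. Since $R=o(L^{10})$, Lemma \ref{lemm:LLL} applies, with the indicators themselves as bounding sums. So with positive probability no $B(C)$ occurs. $\Box$

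\end{document}
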